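# The Round Time of Cloud-Free Multi-Server FL on General Relay Networks with Independent Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-server Federated Learning (FL) with overlapping cells, an edge server can wait for its neighbors instead of the cloud. Delays then spread through the relay network. We study the resulting long-run time per round, $\lambda$, when cell latencies are independent. For every connected network of $L$ servers and arbitrary server-dependent latency laws with finite means, we give an explicit number that approximates $\lambda$ within a factor $O(\log L/\log\log L)$, and we show that this factor is attained. For identically distributed latencies, we determine $\lambda$ up to constants on every network in which the volume around near-shortest routes follows a two-sided power law. The answer depends on the volume exponent $d$ and on a *route dimension* $g\in[1,d]$. The round time stays bounded as such networks grow if and only if
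$$\int_0^\infty \big(t^{d+1}\,\mathbb P(X>t)\big)^{2/(2g+1)}\,\frac{dt}{t}<\infty .$$
Every value of $g$ occurs. We thereby obtain the best possible sufficient condition and the best possible necessary condition in terms of volume growth alone, and exact criteria for trees of growth $d$ and for the Sierpiński gasket. We also close the dimension gap in the scalability theorem of Zeng, Tan and Xia for fork-join networks.

## I. Introduction

A synchronous FL round ends when its slowest participant finishes, so a global barrier becomes more costly as the system grows. The FedOC architecture of Ji et al. [1] avoids this barrier. Clients in the overlap of two cells relay models between the two edge servers (ESs), and each ES waits only for its neighbors. The experiments in [1] show wall-clock gains with three and four ESs.

Whether such gains survive in a large network is less clear. An ES waits for neighbors that have waited for their own neighbors, so the relays spread delays as well as models. Wireless delays are also heavy-tailed. With the rate formula and Rayleigh fading of [1], an upload time has a tail of order $1/t$, and the best of $m$ independent links has a tail of order $t^{-m}$. We therefore ask how long a round takes for a given overlap graph and a given latency law.

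On lattices this is a last passage percolation problem, and the exact condition for bounded round time was recently found [9], [10]. Overlap graphs need not be lattices. For general networks, the known necessary and sufficient conditions involve different dimensions [11]. On the Sierpiński gasket, for example, they leave all tail indices between $1+\log_2 3$ and $3$ undecided.

Our contributions, all for independent latencies, are as follows.

- **Every network.** We give an explicit estimate of the round time for arbitrary graphs and server-dependent laws. Its worst-case error is a factor $\Theta(\log L/\log\log L)$ (Theorem 1).
- **The exact order.** For identically distributed latencies and networks with volume exponent $d$ and route dimension $g$, we determine the round time up to constants, for every law and every network size (Theorem 2).
- **The limits of volume growth.** Every $g\in[1,d]$ occurs (Theorem 3). At the critical tail $t^{-(d+1)}$, the round time of networks of growth $d$ lies between $(\log L)^{3/(2d+2)}$ and $(\log L)^{(2d+1)/(2d+2)}$, and every exponent in this range is attained.
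- **Fork-join networks.** The scaling dimension of [11] alone determines scalability under regularly varying service times, except at the critical index (Corollary 3).

We do not obtain a constant-factor formula for all graphs. We also study only the time per round, not the number of rounds that training needs.

Section II reviews related work and Section III gives the model. Section IV defines the two estimates, Section V states the results, and Section VI applies them. Section VII concludes. The main proofs are in the appendices.

## II. Related Works

Overlapping cells were used for FL in FedMes [2] and analyzed further in [3]. FedOC [1] adds real-time relaying, and [4] extends it to several hops. The theorems in these papers bound the optimization error.

On $\mathbb Z^D$, Cox, Gandolfi, Griffin and Kesten [5] showed that linear growth of passage times requires $\mathbb EX^D<\infty$. Martin [6], [7] showed that $\int \mathbb P(X>t)^{1/D}dt<\infty$ suffices. Ganguly, Ginsburg and Nam [8] proved that a finite second moment does not suffice in the plane. For the tail $t^{-2}$ they obtained the lower bound $n(\log n)^{3/4}/\log\log n$. Baslingker, Spivak and Virág [9], [10] then found the sharp lattice criterion in every dimension, with finite-size bounds. The grid case of Theorem 2 is a version of their result and is not claimed as new.

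For general topologies, Zeng, Tan and Xia [11] consider fork-join networks with regularly varying service times of index $\alpha$. They prove that scalability requires $\dim_S\le\alpha-1$, where $\dim_S$ measures volume growth. Their sufficient condition uses an extended metric dimension, which is an integer at least as large as $\dim_S$, and they leave the gap open.

Several of our tools have earlier versions. Inserting weights from heavy to light under a quadratic budget is the idea of [8]. Counting paths with an energy penalty follows Berger and Torri [12], and a penalized model also appears in [10]. Viewing a weight as a ball is familiar from continuum growth models [13]. Our examples modify the Laakso graphs of [14]. The step that removes the need for coordinates is to charge separately for the detour of a path and for its change of speed.

## III. System Model

### A. Network Architecture and Round Time

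Let $G=(V,E)$ be a connected graph on $L\ge2$ ESs, with an edge wherever a relay exists. We write $\operatorname{dist}$ for hop distance, $\Delta$ for the diameter and $B(v,r)$ for a ball.

Let $X_{v,t}\ge0$ be the time that cell $v$ needs in round $t$ for broadcasting, training, uploading and relaying. An ES starts its next round when it and its neighbors have finished:
$$T_v(t)=\max_{\operatorname{dist}(u,v)\le1}\big(T_u(t-1)+X_{u,t}\big),\qquad T_v(0)=0 .$$
Hence $R$ rounds take the time
$$T(R)=\max_vT_v(R)=\max\sum_{t=1}^RX_{v_t,t},\tag{1}$$
where the last maximum is over *walks*, meaning sequences with $\operatorname{dist}(v_t,v_{t+1})\le1$. Sites $(u_i,t_i)$ with $t_1<t_2<\cdots$ lie on one walk exactly when $\operatorname{dist}(u_i,u_{i+1})\le t_{i+1}-t_i$ for all $i$.

**Assumption 1.** The $X_{v,t}$ are independent. For each $v$ they are copies of a variable $X_v$ with finite mean, and not all $X_v$ vanish.

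The sequence $\mathbb ET(R)$ is subadditive, so the *round time*
$$\lambda=\lim_{R\to\infty}\mathbb ET(R)/R$$
exists. It is monotone in the latency laws.

### B. Overlapping Clients

Suppose client $k$ is covered by a set $A_k$ of pairwise adjacent ESs and has latency $Y_{k,v,t}$ when served by $v\in A_k$. Assume that the vectors $(Y_{k,v,t})_{v\in A_k}$ are independent over $(k,t)$, identically distributed over $t$, and unaffected by cell load. The latency of a cell is the largest latency among the clients it serves.

Fix a home ES in $A_k$ for every client. Let $X_{v,t}$ be the maximum of $\min_uY_{k,u,t}$ over the clients with home $v$. Suppose these variables satisfy Assumption 1, and let $\lambda$ be their round time.

**Proposition 1.** Every association rule has long-run expected time per round at least $\lambda/3$. Assigning each client to its fastest link gives at most $3\lambda$.

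*Proof.* Take an optimal walk for the $X$-weights of rounds $3,6,\dots,3R$. Replace each vertex by the ES that serves the client attaining its weight. Consecutive vertices are now at most three hops apart, so they lie on a walk of the actual system. This proves the first claim.

Under the fastest-link rule, replace each vertex of a walk by the home of its slowest client. The new sequence moves at most three hops per round, and its $X$-weight is at least the weight of the walk. The largest $X$-weight of such a sequence is stochastically at most $T(3R)$, as one sees by using only every third round. In both replacements, a vertex without clients is left in place. ∎

It therefore suffices to study independent cells.

## IV. Proposed Estimates of the Round Time

### A. An Estimate for Every Network

If rounds last $x$ on average, a delay at $u$ has about $x\operatorname{dist}(u,v)$ time units to end before it holds up $v$. This motivates the definition
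$$\Lambda=\min\Big\{x\ge0:\ \sum_{u\in V}\mathbb E\big(X_u-x\operatorname{dist}(u,v)\big)_+\le x\ \text{ for all }v\in V\Big\}.\tag{2}$$
We have $\Lambda>0$, and by continuity equality holds at $x=\Lambda$ for some $v$.

### B. An Estimate That Uses the Routes

For a metric $\rho$, the *detour* through $z$ on the way from $a$ to $b$ is
$$\chi(a,z,b)=\rho(a,z)+\rho(z,b)-\rho(a,b).$$
Informally, the network has volume exponent $d$ and route dimension $g$ if about $r^gh^{d-g}$ servers can be reached with detour $h$ on a trip of length $r$. Fix real numbers $1\le g\le d$, and put
$$D=d+1,\qquad \gamma=g+\tfrac12,\qquad\text{so that } 1<\gamma<D .$$
When all $X_v$ have the law of $X$, let $\bar F(t)=\mathbb P(X>t)$ and $Q=\inf\{t\ge0:\bar F(t)\le1/(L\Delta)\}$. Define
$$\Phi=\Big(\int_0^Q\big(t^D\bar F(t)\big)^{1/\gamma}\frac{dt}t\Big)^{\gamma/D}+L\int_Q^\infty\bar F(t)\,dt .\tag{3}$$

## V. Theoretical Results

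Let $\psi_L=\sum_{k\ge1}\min\{1,L/k!\}$, which is asymptotic to $\ln L/\ln\ln L$.

**Theorem 1.** Under Assumption 1,
$$\Lambda/24\ \le\ \lambda\ \le\ (1+2\psi_L)\,\Lambda .$$
There are arbitrarily large networks with identically distributed latencies for which $\lambda\ge c\,\Lambda\ln L/\ln\ln L$, where $c>0$ is absolute.

*Proof.* See Appendix A.

To remove the logarithmic factor we use two geometric assumptions. They may hold with different metrics.

**Assumption 2 (few short detours).** There is a metric $\rho\le\operatorname{dist}$ on $V$ such that, for all $a,b\in V$ and $1\le h\le r$,
$$\#\{z\in V:\rho(a,z)\le r,\ \chi(a,z,b)\le h\}\le C_0\,r^gh^{d-g}.$$

**Assumption 3 (many short detours).** The set $V$ lies in a geodesic metric space $(\mathcal M,\rho)$, with $\operatorname{dist}\le C_0\rho$ on $V$. For all $a,b\in\mathcal M$ and $1\le h\le r=\rho(a,b)$,
$$\#\{z\in V:\chi(a,z,b)\le h\}\ge r^gh^{d-g}/C_0 .$$

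In Lemmas 1 and 2 and Theorem 2, the constants $c,C>0$ depend only on $d$, $g$ and $C_0$. For a bounded variable $Y\ge0$, let $\lambda(Y)$ be the round time with i.i.d. latencies distributed as $Y$. Put
$$p_j=\mathbb P(2^j\le Y<2^{j+1}),\qquad \|Y\|=\Big(\sum_{j\in\mathbb Z}(2^{jD}p_j)^{1/\gamma}\Big)^{\gamma/D}.$$

**Lemma 1.** Under Assumption 2, $\lambda(Y)\le C\|Y\|$.

*Proof.* See Appendix B.

**Lemma 2.** Under Assumption 3, if $Y\le y$, then $\|Y\|\le C\big(\lambda(Y)+y/\Delta\big)$.

*Proof.* See Appendix C.

**Theorem 2.** Let Assumption 1 hold with identically distributed latencies. Assumption 2 implies $\lambda\le C\Phi$, and Assumption 3 implies $\lambda\ge c\Phi$. The upper bound remains valid when $Q$ in (3) is replaced by any nonnegative number.

*Proof.* See Appendix D.

A family of graphs has *growth $d$* if $c_1r^d\le|B(v,r)|\le C_1r^d$ for all $v$ and $1\le r\le\Delta$, with fixed $c_1,C_1>0$. It has *type $(d,g)$* if it also satisfies Assumptions 2 and 3 with a fixed $C_0$.

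**Theorem 3.**

(a) The upper bound on balls alone implies Assumption 2 with $g=d$. The lower bound alone implies Assumption 3 with $g=1$.

(b) Trees of growth $d$ have type $(d,1)$. The grids $\{1,\dots,n\}^d$ have type $(d,\frac{d+1}2)$. The Sierpiński gasket graphs have type $(\log_23,\,1)$.

(c) For all real $1\le g\le d$, there is a family of type $(d,g)$ with bounded degrees and diameters tending to infinity.

*Proof.* See Appendix E.

## VI. Evaluation on Growing Networks

### A. Scalability

Fix a latency law with finite mean, common to all cells, and a family of networks with $\Delta\to\infty$. Call the family *scalable* if its round times are bounded. Let
$$I(\gamma)=\int_0^\infty\big(t^D\bar F(t)\big)^{1/\gamma}\frac{dt}{t}.$$

**Corollary 1.** A family of type $(d,g)$ is scalable if and only if $I(g+\frac12)<\infty$. Moreover:

- all families of growth $d$ are scalable if and only if $I(d+\frac12)<\infty$;
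- some family of growth $d$ is scalable if and only if $I(\frac32)<\infty$.

*Proof.* Letting the truncation level in the upper bound tend to infinity gives $\lambda\le C\,I(\gamma)^{\gamma/D}$. In the lower bound, $Q$ tends to the essential supremum of $X$, so $\liminf\lambda\ge c\,I(\gamma)^{\gamma/D}$. This proves the first claim. The other two follow from these bounds and Theorem 3(a), (c). ∎

For example, the gasket is scalable exactly when $\int_0^\infty(t^{\log_26}\bar F(t))^{2/3}\,dt/t<\infty$.

### B. Power-Law Latencies

**Corollary 2.** Let $\bar F(t)\asymp t^{-\alpha}$ for $t\ge1$, with $\alpha>1$. On every family of growth $d$,
$$\lambda\asymp1\ \ (\alpha>D),\qquad \lambda\asymp\Delta^{D/\alpha-1}\ \ (\alpha<D).$$
For $\alpha=D$,
$$(\ln L)^{3/(2D)}\lesssim\lambda\lesssim(\ln L)^{1-1/(2D)},$$
and $\lambda\asymp(\ln L)^{(2g+1)/(2D)}$ on families of type $(d,g)$.

*Proof.* We have $L\asymp\Delta^d$ and $Q\asymp\Delta^{D/\alpha}$. Substitute these into (3), and apply Theorems 2 and 3(a). ∎

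By monotonicity, the corollary also covers different laws whose tails are uniformly of order $t^{-\alpha}$. A network of growth $2$ in which every transmission uses the best of three independent Rayleigh links is exactly critical:

| Synchronization pattern, tail $t^{-3}$ | Round time |
|---|---|
| Tree of growth $2$ | $(\ln L)^{1/2}$ |
| Square grid | $(\ln L)^{2/3}$ |
| Network of type $(2,2)$ | $(\ln L)^{5/6}$ |
| Global barrier in every round, $\mathbb E\max_vX_v$ | $L^{1/3}$ |

Families of types $(d,1)$ and $(d,d)$ have the same ball volumes up to constants. Their critical round times differ by the factor $(\ln L)^{(d-1)/(d+1)}$. For large $d$, any estimate that uses only the order of ball volumes must therefore lose almost as much as Theorem 1 does.

### C. Fork-Join Networks

In [11], a network is a connected directed acyclic graph with buffer size $b\ge1$ and i.i.d. service times. Service $m$ at node $v$ waits for:

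- service $m-1$ at $v$;
- service $m$ at each in-neighbor of $v$;
- service $m-b$ at each out-neighbor of $v$.

A growing sequence of networks is scalable if its throughput stays bounded away from zero. It is assumed that the degrees are bounded and that there are integer labels with $1\le l(v)-l(u)\le l^*$ on every arc $(u,v)$, for a fixed $l^*$. The dimension $\dim_S$ is the supremum of $\limsup\ln(\text{size})/\ln(\text{diameter})$ over sequences of connected subnetworks with diameters tending to infinity.

For regularly varying service times of index $\alpha>1$, [11, Theorem 1] shows that scalability fails if $\alpha<1+\dim_S$.

**Corollary 3.** In this setting, the sequence is scalable whenever $\alpha>1+\dim_S$.

*Proof.* Choose $d$ with $\dim_S<d<\alpha-1$. Then $|B(v,r)|\le C_1r^d$ for all $r\ge1$, uniformly in the sequence. Otherwise, since degrees are bounded, there would be balls with diverging diameters witnessing $\dim_S\ge d$. Since $I(d+\frac12)<\infty$, Theorems 2 and 3(a) bound $\lambda$ uniformly on the underlying undirected graphs.

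Map service $(m,v)$ injectively to the site $(v,(l^*+1)m+l(v))$. Each precedence constraint advances time by at least one and moves by at most one hop. Every precedence path therefore lies on a walk, and the throughput is at least $1/((l^*+1)\lambda)$. ∎

## VII. Conclusion

For independent stragglers, formula (2) estimates the round time of any relay network within a factor $O(\log L/\log\log L)$. For identically distributed latencies on networks of type $(d,g)$, formula (3) gives it up to constants. Volume growth fixes the critical tail index, and the supply of near-shortest routes determines what happens at that index. We leave open a constant-factor formula for all graphs, as well as latencies that depend on load or persist across rounds.

## Appendix

### A. Proof of Theorem 1

**Lower bound.** Take $v$ with equality in (2). Put
$$d_u=\operatorname{dist}(u,v),\qquad P_u=\mathbb P(X_u>\Lambda d_u),\qquad b=\sum_uP_ud_u .$$
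Then
$$\sum_u\mathbb E[X_u;X_u>\Lambda d_u]=\Lambda(1+b),\qquad\sum_uP_u(2d_u+1)\le3(1+b).$$

Call $(u,t)$ a candidate if $X_{u,t}>\Lambda d_u$ and an independent coin of probability $\pi=1/(12(1+b))$ succeeds. Give it the interval $[t-d_u,t+d_u]$. Keep the candidate unless its interval meets that of another candidate $(u',t')$ with $d_{u'}\ge d_u$.

For each such $u'$, at most $2(2d_{u'}+1)$ values of $t'$ conflict with it. Given its own latency, a candidate is therefore discarded with probability at most $6\pi(1+b)=1/2$.

Two kept sites satisfy $|t-t'|>d_u+d_{u'}\ge\operatorname{dist}(u,u')$, so all kept sites lie on one walk. Their expected weight per round is at least $\pi\Lambda(1+b)/2=\Lambda/24$.

**Upper bound.** Let $N_t(v)$ count the sites $(u,t')$ with $t'\le t$ and
$$X_{u,t'}>\Lambda\big(\operatorname{dist}(u,v)+t-t'+1\big).$$
This is a sum of independent indicators, and (2) gives
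$$\mathbb EN_t(v)\le\sum_u\mathbb E\big(X_u/\Lambda-\operatorname{dist}(u,v)\big)_+\le1 .$$
Hence $\mathbb P(N_t(v)\ge k)\le1/k!$ and $\mathbb E\max_vN_t(v)\le\psi_L$.

Fix a walk and one of its sites $(v_{t'},t')$, with latency $x$. This site is counted in $N_{t'+k}(v_{t'+k})$ whenever $0\le k\le R-t'$ and $x>\Lambda(2k+1)$. Let $n$ be the number of such $k$. Either $x\le\Lambda(2n+1)$ or $n=R-t'+1$. In both cases,
$$x\le\Lambda(2n+1)+\big(x-2\Lambda(R-t')\big)_+ .$$
Summing along the walk gives
$$T(R)\le\Lambda R+2\Lambda\sum_{t\le R}\max_vN_t(v)+\sum_u\sum_{t'\le R}\big(X_{u,t'}-2\Lambda(R-t')\big)_+ .$$
The last sum has expectation $o(R)$ because the means are finite. This proves the upper bound.

**Sharpness.** Join a central vertex to $m$ cliques of size $m^2$ by disjoint paths of $m$ edges. At most $m^2$ vertices lie outside the cliques, and $L\asymp m^3$. Let the latencies be Bernoulli with parameter $m^{-3}$. A ball of radius $m/2$ has at most $2m^2$ vertices, so $\Lambda\le2/m$.

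In each round, a given clique contains a latency equal to $1$ with probability at least $1/(2m)$. In a window of $m$ rounds, form $k\le m$ disjoint groups of $\lfloor m/k\rfloor$ rounds. The clique has such a latency in every group with probability at least $(8k)^{-k}$.

Take the largest $k$ with $(8k)^k\le m$, so that $k\asymp\ln m/\ln\ln m$. Some clique then succeeds with probability at least $1-1/e$. Leaving $2m+2$ rounds for travel between windows gives $\lambda\ge(1-1/e)k/(3m+2)$. ∎

### B. Proof of Lemma 1

**Step 1: a bound for one insertion.** Fix $a,b\in V$, $\sigma\in[0,2]$ and $1\le h\le s$. Put
$$\Psi(z,\tau)=\frac{\chi(a,z,b)}h+\frac{(\rho(a,z)-\sigma\tau)^2}{h\tau}+\frac\tau s .$$
We claim that
$$\sum_{z\in V}\int_0^\infty e^{-\Psi(z,\tau)}d\tau\le K_0\,s^\gamma h^{D-\gamma},\qquad K_0=3^gC_0\sum_{k\ge1}k^De^{1-k}.\tag{4}$$

For an integer $k\ge1$, let $H=kh$, $S=ks$, $w=\sqrt{HS}$ and $r=\sigma S+w$. Then $H\le r\le3S$. On the set $\{\Psi\le k\}$ we have
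$$\chi(a,z,b)\le H,\qquad\tau\le S,\qquad|\rho(a,z)-\sigma\tau|\le w .$$
In particular $\rho(a,z)\le r$, so Assumption 2 allows at most $C_0r^gH^{d-g}$ vertices $z$. For each of them, the possible $\tau$ have measure at most $\min\{S,2w/\sigma\}\le3wS/r$.

Since $g\ge1$, the set has total measure at most
$$3C_0r^{g-1}wSH^{d-g}\le3^gC_0k^Ds^\gamma h^{D-\gamma}.$$
Summing these bounds with weights $e^{1-k}$ proves (4).

**Step 2: parameters and action.** We may assume $\|Y\|>0$. Define
$$\mu=(4e^2K_0)^{1/D}\|Y\|,\qquad h_j=2^j/\mu,\qquad x_j=(4e^2K_0\,p_jh_j^D)^{1/\gamma}.$$
Then $\sum_jx_j=1$. Let $J$ be the finite set of $j$ with $h_j\ge1$ and $p_j>0$. For $j\in J$ put $s_j=h_j/x_j\ge h_j$, so that
$$2e^2p_jK_0s_j^\gamma h_j^{D-\gamma}=\tfrac12 .\tag{5}$$

A site has *class* $j$ if its latency is in $[2^j,2^{j+1})$. Classes outside $J$ contribute at most $2\mu$ per round. Replace each site $(v,t)$ with $1\le t\le R$ and class in $J$ by the point $(v,t+U_{v,t})$, where the $U_{v,t}$ are independent and uniform on $[0,\frac12]$.

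Fix $o\in V$. Every sequence below starts at $(o,-\Delta)$ and ends at $(o,R+\Delta+1)$, so it has duration $T_0=R+2\Delta+1$. A sequence is *admissible* if each step has duration $\tau>0$ and length $\rho\le2\tau$. Deleting intermediate points preserves admissibility, and the points on any walk form an admissible sequence.

The *action* of a sequence is the sum of $\rho+\rho^2/\tau$ over its steps. For admissible sequences it lies in $[0,6T_0]$.

Consider a step from $a$ to $b$ with length $\rho$, duration $\tau$ and speed $\sigma=\rho/\tau$. Insert points at $z_1,\dots,z_m$, put $z_0=a$, and let $(\rho_i,\tau_i)$, $1\le i\le m+1$, be the new steps. Then
$$\sum_i\rho_i-\rho=\sum_{i=1}^m\chi(z_{i-1},z_i,b),$$
$$\sum_i\frac{\rho_i^2}{\tau_i}-\frac{\rho^2}\tau=\sum_i\frac{(\rho_i-\sigma\tau_i)^2}{\tau_i}+2\sigma\Big(\sum_i\rho_i-\rho\Big).$$
The action thus increases by some $\delta\ge0$, and
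$$\frac\delta h+\frac\tau s\ge\sum_{i=1}^m\Big(\frac{\chi(z_{i-1},z_i,b)}h+\frac{(\rho_i-\sigma\tau_i)^2}{h\tau_i}+\frac{\tau_i}s\Big).$$
Integrate out the inserted points from last to first, using (4) and (5). This gives
$$\sum_{m\ge0}(2e^2p_j)^m\sum_{z_1,\dots,z_m}\int e^{-\delta/h_j-\tau/s_j}\,d\tau_1\cdots d\tau_m\le\sum_{m\ge0}2^{-m}=2 .\tag{6}$$

**Step 3: all classes together.** For an admissible sequence, let $k_i$ count its points of class $i$, and let $N_i$ count those of class at least $i$. Let $\delta_i$ be the increase in action when its class-$i$ points are inserted among its points of higher class. For $j\in J$ define
$$Z_j=\sum\ \prod_{i\in J,\ i\ge j}2^{-(N_{i+1}+1)}\exp\Big(2k_i-\frac{\delta_i}{h_i}-\frac{T_0}{s_i}\Big),$$
where the sum runs over the admissible sequences made of the random points of class at least $j$.

Distinct points come from distinct, independent sites. Each class-$i$ point therefore contributes a density of at most $2p_i$ to $\mathbb EZ_j$, with respect to counting measure on $V$ times Lebesgue measure.

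Fix the points of class above $j$. They form $N_{j+1}+1$ steps of total duration $T_0$. By (6), integrating the class-$j$ insertions gives at most a factor $2$ for each step, which cancels $2^{-(N_{j+1}+1)}$. Repeating this for the higher classes proves $\mathbb EZ_j\le1$.

The sequence with no intermediate points bounds $Z_j$ below by a positive constant. Jensen's inequality thus gives $\mathbb E\ln Z_j\le0$.

For any walk, its points of class at least $j$ contribute one term to $Z_j$. Hence
$$2N_j\le\ln Z_j+\sum_{i\in J,\ i\ge j}\Big(\frac{\delta_i}{h_i}+\frac{T_0}{s_i}+N_{i+1}+1\Big).$$
Multiply by $2^j$, sum over $j\in J$, and put $W=\sum_{j\in J}2^jN_j$. The $i$th summand on the right gets a coefficient of at most $2^{i+1}$. For sums over $J$,
$$\sum_i\frac{2^{i+1}\delta_i}{h_i}\le12\mu T_0,\qquad\sum_i\frac{2^{i+1}T_0}{s_i}\le2\mu T_0,\qquad\sum_i2^{i+1}N_{i+1}\le W .$$
The first inequality holds because the $\delta_i$ telescope. The last holds because $N_{i+1}=N_{i'}$, where $i'$ is the next element of $J$, and $N_{i+1}=0$ for the largest $i$.

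It follows that
$$W\le\sum_{j\in J}2^j\ln Z_j+14\mu T_0+\sum_{j\in J}2^{j+1}.$$
The right side does not depend on the walk, and the walk has weight at most $2W+2\mu R$. Taking expectations and letting $R\to\infty$ gives $\lambda(Y)\le30\mu$. ∎

### C. Proof of Lemma 2

**Step 1: choice of classes.** We may assume $\|Y\|>0$. Put $\ell=\Delta/C_0$ and $\beta=6000$. For $j$ with $p_j>0$, define
$$\mu=4^{-\gamma/D}\|Y\|,\qquad h_j=2^j/\mu,\qquad x_j=(p_jh_j^D)^{1/\gamma},\qquad s_j=\beta h_j/x_j .$$
Then $\sum_jx_j=4$, and so $s_j\ge1500h_j$.

If $h_j<1$, then $x_j\le h_j$, so these classes contribute at most $2$ to the sum. The classes with $s_j>\ell/8$ contribute at most $16\beta y/(\mu\ell)$. If this last number exceeds $1$, then $\|Y\|\le Cy/\Delta$ and we are done. Otherwise the finite set
$$J_0=\{j:p_j>0,\ h_j\ge1,\ s_j\le\ell/8\}$$
satisfies $\sum_{J_0}x_j\ge1$.

Call $j\in J_0$ *dominant* if $x_i\le2^{|i-j|/2}x_j$ for all $i\in J_0$. Given $i\in J_0$, any $j\in J_0$ that maximizes $2^{-|i-j|/2}x_j$ is dominant and satisfies $x_i\le2^{-|i-j|/2}x_j$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, the dominant classes contribute at least $1/6$.

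For dominant $i<j$ we have $s_j/s_i\ge2^{(j-i)/2}$. Keeping the best residue modulo $10$ gives a set $J$ with
$$\sum_{j\in J}x_j\ge\tfrac1{60},\qquad s_j\ge32s_i\quad\text{for }i<j\text{ in }J.\tag{7}$$

Give each site $(v,t)$ a $j$-mark with probability $p_j$, independently over sites and over $j\in J$. By the union bound, the largest value $2^j$ marked at a site is stochastically dominated by $Y$.

**Step 2: one detour.** Suppose a curve in $\mathcal M$ follows a geodesic from $a$ to $b$ at a constant speed in $[\frac12,2]$, during an interval of length $s=s_j$. Put $h=h_j$ and $r=\rho(a,b)$, so that $1\le h\le r/6$.

Apply Assumption 3 to the middle third of the geodesic. It gives at least $(s/6)^gh^{d-g}/C_0$ vertices $z$. By the triangle inequality, the distances $\rho_1=\rho(a,z)$ and $\rho_2=\rho(z,b)$ satisfy
$$r':=\rho_1+\rho_2\le r+h,\qquad\rho_1,\rho_2\ge r/3-h\ge r/6 .$$

Measure time from the start of the interval, and put $t_z=s\rho_1/r'\in[s/7,6s/7]$. A *target* is a site at such a vertex $z$ whose time $t$ satisfies $|t-t_z|\le\sqrt{hs}$. Each $z$ has at least $\sqrt{hs}$ targets, all with $t\in[s/14,13s/14]$.

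The number of targets multiplied by $p_j$ is at least
$$6^{-g}p_js^\gamma h^{D-\gamma}/C_0=6^{-g}\beta^\gamma/C_0\ge1/C_0 .$$
So some target has a $j$-mark with probability at least $c_2=1-e^{-1/C_0}$.

In that case, reroute the curve through one marked target along two constant-speed geodesics. The new speeds are below $33$. The length of the curve does not decrease, and the integral of its squared speed increases by
$$\frac{\rho_1^2}t+\frac{\rho_2^2}{s-t}-\frac{r^2}s=\frac{r'^2-r^2}s+\frac{r'^2(t-t_z)^2}{s\,t(s-t)}\le90h .$$
Here we used $r\le2s$, $r'\le7s/3$ and $t(s-t)\ge13s^2/196$. Consequently
$$\mathcal E=\int(\text{speed}-1)^2\,dt$$
increases by at most $90h$.

**Step 3: iteration.** The space $\mathcal M$ contains a geodesic of length $\ell$. Start with the curve that runs back and forth along it at speed $1$ on $[0,T_0]$, where $T_0$ is a multiple of $\ell$. Initially $\mathcal E=0$.

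Process $j\in J$ in decreasing order. Cut each current geodesic segment into pieces of duration $s_j$ and one shorter remainder. Apply Step 2 to every piece whose speed is in $[\frac12,2]$. Targets collected earlier are endpoints of segments, so they stay on the curve.

At all stages,
$$\mathcal E\le\sum_{j\in J}90h_jT_0/s_j\le360T_0/\beta .$$
Thus the speed lies outside $[\frac12,2]$ for a total time of at most $4\mathcal E\le T_0/4$.

Before stage $j$ there are at most $T_0/\ell+\sum_{i\in J,\,i>j}2T_0/s_i$ segments. By (7), their remainders take a total time of at most $T_0(\frac18+\frac2{31})\le T_0/4$.

Step 2 is therefore applied to at least $T_0/(2s_j)$ pieces. These pieces are independent of the $j$-marks. The expected total value collected is at least
$$\sum_{j\in J}c_2\,2^j\frac{T_0}{2s_j}=\frac{c_2\mu T_0}{2\beta}\sum_{j\in J}x_j\ge c\,\mu T_0 .$$

The collected sites have distinct integer times and satisfy $\operatorname{dist}(z,z')\le K|t-t'|$ with $K=\lceil33C_0\rceil$. Couple the marks at $(v,t)$ so that the latency at $(v,Kt)$ dominates them. The corresponding sites lie on one walk of at most $KT_0$ rounds. Letting $T_0\to\infty$ gives $\lambda(Y)\ge c\mu/K$. ∎

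### D. Proof of Theorem 2

First,
$$\|Y\|^{D/\gamma}\asymp\int_0^\infty\big(t^D\mathbb P(Y>t)\big)^{1/\gamma}\frac{dt}t .\tag{8}$$
One direction uses $p_j\le\mathbb P(Y>t)$ for $t\in[2^{j-1},2^j)$. For the other, use $\mathbb P(Y>t)^{1/\gamma}\le\sum_{i\ge j}p_i^{1/\gamma}$ for $t\ge2^j$, and sum the geometric series over $j\le i$.

For any $q\ge0$, splitting the latencies at $q$ in (1) gives
$$\lambda\le\lambda(\min\{X,q\})+L\,\mathbb E(X-q)_+ .$$
Lemma 1 and (8) prove the upper bound.

For the lower bound, divide the rounds into blocks of length $\Delta$. One walk can visit the largest latency in every second block. The expected maximum in a block is at least
$$(1-e^{-1})\int_0^\infty\min\{1,L\Delta\bar F(t)\}\,dt .$$
Therefore
$$\lambda\ge\frac{1-e^{-1}}2\Big(\frac Q\Delta+L\int_Q^\infty\bar F(t)\,dt\Big).$$
This bounds both $Q/\Delta$ and the second term of (3) by $C\lambda$. Lemma 2 with $Y=\min\{X,Q\}$, together with (8), then bounds the first term. ∎

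### E. Proof of Theorem 3

Except for grids, let $\mathcal M$ be the graph with edges of unit length, and let $\rho$ be its path metric.

**Part (a).** The first claim follows by dropping the condition on $\chi$. For the second, place at least $r/(2h)$ points at spacing $2h$ on a geodesic from $a$ to $b$. The balls of radius $h/2$ around them are disjoint. Each contains $\gtrsim h^d$ vertices, all with detour at most $h$.

**Trees.** The detour of $z$ is twice its distance from the geodesic $[a,b]$. The set in Assumption 2 is thus covered by $O(r/h)$ balls of radius $2h$, and has size $O(rh^{d-1})$. Part (a) supplies Assumption 3.

**Grids.** Let $\mathcal M$ be the solid cube, with Euclidean distance divided by $\sqrt d$. A point within distance $r$ of $a$ and with detour at most $h$ lies within $\sqrt{2rh}$ of a line through $a$ and $b$. There are $O(r(rh)^{(d-1)/2})$ such vertices.

Conversely, let $\rho(a,b)=r$. Every point within $c\sqrt{rh}$ of the middle third of $[a,b]$ has detour at most $h$, for a small constant $c$. For large $r$, the cube contains $\gtrsim r(rh)^{(d-1)/2}$ such vertices. For bounded $r$, the vertex nearest to $a$ suffices, since it is within distance $\frac12$ of $a$.

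**Part (c): construction.** For integers $3\le m\le M$, form a gadget with terminals $p,p'$ and inner vertices $x,x'$. It has the edges $px$ and $x'p'$, then $m-2$ parallel edges $xx'$, and $M-m$ pendant edges at $x$.

Fix an integer $\bar M>3^d$. Choose pairs $(m_i,M_i)$ from $(3,3)$, $(3,\bar M)$ and $(\bar M,\bar M)$ so that
$$\prod_{j\le i}m_j\asymp3^{ig},\qquad\prod_{j\le i}M_j\asymp3^{id}.$$
This is possible because $(g,d)$ is a convex combination of the base-$3$ logarithms of the three pairs. We use the pairs with the corresponding frequencies and bounded discrepancy.

Let $G_0$ be one edge. Obtain $G_i$ from gadget $i$ by replacing every edge with a copy of $G_{i-1}$. Parallel edges do not affect distances or walks. Call the copies of $G_i$ inside $G_k$ *blocks of level $i$*. The following facts hold by induction.

- A block meets the rest of the graph only at its terminals, which are at distance $3^i$.
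- It has diameter $O(3^i)$ and $\asymp3^{id}$ vertices.
- Each vertex lies in at most $\bar M$ blocks of each level, because terminals have degree one in every gadget.

A ball of radius $3^i$ therefore meets $O(1)$ blocks of level $i$. The family has bounded degrees and growth $d$.

Call a level-$l$ subblock of a level-$i$ block a *core* subblock if it is reached without choosing a pendant edge. There are $\asymp3^{(i-l)g}$ of these. Each is crossed by a geodesic between the terminals of the block.

**Part (c): Assumption 3.** For $r=O(h)$, use the ball of radius $h/2$ around $a$. Otherwise a geodesic from $a$ to $b$ crosses, from terminal to terminal, a block with $3^i\asymp r$. Take its core subblocks of the largest level whose blocks have diameter at most $h/2$, or of level $0$ if there is no such level. All their vertices have detour at most $h$, and there are $\gtrsim(r/h)^gh^d$ of them.

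**Part (c): Assumption 2.** We may assume $r\le\Delta$. Consider a level-$i$ block with $3^i\ge h$ that contains neither $a$ nor $b$, and a vertex $z$ in it with $\chi(a,z,b)\le h$. Shortest paths from $a$ and from $b$ to $z$ enter through terminals $p$ and $p'$. The triangle inequality gives $\chi(p,z,p')\le h$.

If $p=p'$, then $z$ is within $h/2$ of $p$. Otherwise take $l$ with $3^l\le h<3^{l+1}$. If $z$ is in no core subblock of level $l$, then a cut vertex belonging to such a subblock separates $z$ from $p$ and $p'$. So $z$ is within $h/2$ of that subblock. In all cases, the block contains
$$O\big((3^i/h)^gh^d\big)\tag{9}$$
vertices with detour at most $h$.

Cover $B(a,r)$ by $O(1)$ blocks of scale $\asymp r$. Repeatedly subdivide those that contain $a$ or $b$, stopping at scale $\asymp h$. This leaves $O(1)$ blocks at each level. The blocks of scale $\asymp h$ have $O(h^d)$ vertices, and (9) applies to the others. The geometric sum is $O(r^gh^{d-g})$.

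**The gasket.** Its level-$i$ blocks are triangles of side $2^i$, with $\asymp3^i$ vertices, attached only at their corners. The family has growth $d=\log_23$, and part (a) gives Assumption 3 with $g=1$.

The gasket is a subgraph of the triangular lattice and contains the sides of its blocks. For distinct corners $p,p'$ of a block and $z$ in that block, $\chi(p,z,p')$ is therefore at least the height of $z$, in lattice rows, above the side $pp'$.

The vertices of height at most $h\le2^i$ lie in one row of $O(2^i/h)$ subblocks of side $\asymp h$. Thus (9) holds with $2^i$ in place of $3^i$ and with $g=1$. The same covering argument proves Assumption 2. ∎
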